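# Optimal Model Size in Private Personalized Federated Learning With ReLU Networks: A Critical Width for One-Step MAML and None for Meta-SGD

Claude

*Autonomous unpublished manuscript*

***Abstract*— Experiments on differentially private personalized federated learning (PFL) suggest that networks beyond a certain size personalize worse. We prove that retuning cannot remove this effect in the following setting: bias-free ReLU networks of any fixed depth, inputs uniform on the sphere of $\mathbb R^d$, logistic test loss, and training that linearly combines a Gaussian initialization with Gaussian-perturbed bounded updates on a preset schedule. Let $U$ clients hold $n$ records each under an $(\alpha,\epsilon)$ Rényi budget, and put $K=Un^2\epsilon/\alpha\ge1$. Suppose that tasks have balanced labels and are as likely as their negations. Once the width exceeds $C_0K$, one step of model-agnostic meta-learning (MAML) on $k$ samples gains at most $(k+3)/d+\gamma$ bits over guessing, whatever the hyperparameters. The order $K$ is sharp. For halfspaces in an unknown low-dimensional subspace, with enough clients and $1\ll k\ll d$, a private method has test loss at most $\gamma$ at every width between $C_0$ and $K/C_0$. Here $C_0$ depends on the depth, the dimensions, $k$ and $\gamma$. The critical width disappears when the inner learning rates are learned coordinatewise, as in Meta-SGD. A private version of that method solves the same tasks at every large width once $U$ and $K$ exceed a constant, although its hidden layers never move.**

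***Index Terms*— Personalized federated learning, meta-learning, differential privacy, model size, lower bounds.**

## I. Introduction

In PFL based on meta-learning, source clients jointly train an initialization, and a target client adapts it with a few samples of its own [2]–[4]. Differential privacy (DP) is usually enforced by clipping the source updates and adding Gaussian noise [5]. The designer must then decide how large the model should be.

Wei et al. [1] observed that the personalized accuracy of their private method rises and then falls with the number of neurons. They concluded that each privacy level has an optimal model size. Their explanation is a convergence upper bound that grows with the number of parameters. Such a bound cannot show that a large model fails, and the experiment does not exclude a better tuning. There is also evidence against a size penalty. Private generalized linear models have dimension-free guarantees [6], privacy can be free in arbitrarily wide random feature models [7], and carefully tuned private networks can benefit from scale [8].

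This paper determines when an optimal size exists, for bias-free ReLU networks with spherical inputs and logistic loss. The relevant quantity is

$$K=\frac{Un^2\epsilon}{\alpha},\tag{1}$$

and the answer depends on the inner update. Our contributions are as follows.

- **A limit on personalization at large width.** For noisy linear training methods (Definition 2) and symmetric task distributions, we bound the test loss from below after any number of gradient steps at the target client (Theorem 2). The bound involves the size of the adaptation. For one MAML step we remove this dependence: at width $m\ge C_0K$, no choice of hyperparameters gives useful few-shot prediction (Theorem 3). Both results hold at every depth and with arbitrary source data.
- **A sharp critical width.** For halfspaces in a shared subspace and enough clients, private training succeeds when $C_0\le m\le K/C_0$, and without noise it succeeds for all $m\ge C_0$ (Theorem 4). The critical width is therefore $\Theta(K)$, with constants depending on the depth, dimensions, number of shots and accuracy. With one hidden layer the successful method is clipped noisy MAML. With more layers it trains the first layer through an auxiliary head.
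- **An inner update without a critical width.** Private Meta-SGD [9] on the output layer has a width-independent excess loss bound, and it solves the same tasks at every large width (Theorem 5). It learns no features. Hence the failure of wide MAML does not follow merely from features staying near a random initialization.

Section II fixes the model, and Section III describes the training methods. Section IV states the main results, Section V discusses earlier work, and Section VI concludes. Proofs are in the appendices.

**TABLE I. Main notation**

| Symbol | Meaning |
|---|---|
| $L,\ m,\ d$ | Hidden layers, width, input dimension |
| $U,\ n,\ k$ | Source clients, records per source client, target samples |
| $N_l,\ M_l$ | Scale and normalized weights of layer $l$ |
| $A,\ \Gamma(A)$ | Inner update and its gain |
| $\lvert\cdot\rvert,\ \lVert\cdot\rVert$ | Euclidean or Frobenius norm, operator norm |
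| $C$ | A constant depending only on $L$, unless stated otherwise |

## II. Preliminaries

### A. Framework of PFL

Let $\phi(t)=\max\{t,0\}$, with $\phi'(0)=0$. A model is $w=(W_1,\dots,W_{L+1})$, where $W_1\in\mathbb R^{m\times d}$, $W_2,\dots,W_L\in\mathbb R^{m\times m}$, and the head is $W_{L+1}\in\mathbb R^{1\times m}$. Its forward pass is

$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\phi(z_l),\qquad f(w;x)=W_{L+1}h_L .$$

Its backward pass is $\delta_{L+1}=1$, $g_l=W_{l+1}^\top\delta_{l+1}$ and $\delta_l=J_lg_l$, where $J_l=\operatorname{diag}\phi'(z_l)$. The gradient of $f$ in layer $l$ is $B_l(w;x)=\delta_lh_{l-1}^\top$.

Inputs are uniform on the unit sphere of $\mathbb R^d$, $d\ge3$. A task is a measurable labeling $y(x)\in\{\pm1\}$. A task distribution is *symmetric* if every task has $\mathbb E_x\,y(x)=0$ and $-y$ has the same law as $y$.

Each of $U$ source clients draws a task and $n$ labeled inputs, and training produces $w$. An independent target client draws a task and $k<d$ samples $(x_i,y_i)$, and computes an inner update $A=(A_1,\dots,A_{L+1})$. With $\ell(t)=\log(1+e^{-t})$ and a fresh input $x$, the test loss is

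$$\mathcal L=\mathbb E\,\ell\big(y(x)f(w+A;x)\big).$$

Guessing gives $\mathcal L=\log2$. The *MAML step*, with layerwise rates $\eta_l\ge0$, is

$$A_l=-\eta_l\nabla_{W_l}\frac1k\sum_{i=1}^k\ell\big(y_if(w;x_i)\big).\tag{2}$$

Let $P$ project onto the span of $x_1,\dots,x_k$. An inner rule is *sample-local* if $A_1=A_1P$ and $A$ is a function of the target samples, $W_1P$, $W_2,\dots,W_{L+1}$ and independent randomness. By induction on the steps, this covers any number of gradient steps on the target samples, with any loss, layerwise rates, momentum, or quadratic penalty toward $w$.

### B. Rényi Differential Privacy

*Definition 1 ([10]):* For $\alpha>1$, a client's messages are $(\alpha,\epsilon)$-Rényi DP (RDP) if replacing one of its records changes their joint law by at most $\epsilon$ in Rényi divergence $D_\alpha$.

A query of sensitivity one with noise $\mathcal N(0,\sigma^2I)$ costs $\alpha/(2\sigma^2)$, and costs add over steps [10]. With sampling rates $q_t\in(0,1]$, the standard accountant [11], which is used in [1], requires

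$$\sum_tD_\alpha\Big((1-q_t)\mathcal N(0,\sigma_t^2)+q_t\mathcal N(1,\sigma_t^2)\,\Big\|\,\mathcal N(0,\sigma_t^2)\Big)\le\epsilon .\tag{3}$$

We assume $K\ge1$ throughout.

## III. Differentially Private Personalized Federated Learning

### A. Training Methods

*Definition 2:* A *noisy linear method* has the following form.

1. The initial layers $W_l^0$ are independent. Each has i.i.d. centered Gaussian entries, possibly of variance zero.
2. At step $t$, client $i$ forms $Z_{i,t}=v_{i,t}+\mathcal N(0,\sigma_t^2I)$ in parameter space. The vector $v_{i,t}$ may depend in any way on its data, the initialization, earlier releases and internal randomness, subject to $\mathbb E|v_{i,t}|^2\le2(q_tn)^2$.
3. The output layers are $W_l=W_l^0+\sum_{i,t}c_{i,t,l}Z_{i,t,l}$.

The numbers $q_t,\sigma_t,c_{i,t,l}$ are fixed in advance and satisfy (3). They may depend on the width and on the task distribution.

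After division by the clipping threshold, both per-sample and per-batch clipping meet the moment condition whenever $q_tn\ge1$. The definition thus includes local steps, momentum, weight decay, iterate averaging and arbitrary preset schedules. It includes the algorithm of [1] with Gaussian initialization, whose inner noise counts as internal randomness.

Our positive results use the two algorithms below. Each client splits its data into $n'=\lfloor n/(k+1)\rfloor\ge1$ disjoint *episodes*, each with $k$ adaptation samples and one evaluation sample. Write $\operatorname{clip}_D(v)=v/\max\{1,|v|/D\}$. Let $\mathcal Q$ be the law of a model with i.i.d. $\mathcal N(0,1/m)$ entries.

**Algorithm 1 (private MAML; parameters $s,D,\beta$).**

1. The server draws $G\sim\mathcal Q$ and broadcasts the one-hidden-layer model $(sG_1,0)$.
2. For each episode, let $F$ be the evaluation loss after step (2) with unit rates. The client computes $H=-s^{-1}\nabla F$ at $(sG_1,0)$.
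3. Client $i$ sends $Z_i=\frac1{2D}\sum\operatorname{clip}_D(H)+\mathcal N(0,\frac{\alpha}{2\epsilon}I)$, summing over its episodes.
4. The server computes $(W,a)=(sG_1,0)+\frac{2D\beta}{Un'}\sum_iZ_i$. It outputs $(W,a)$ if $L=1$, and $(W,G_2,\dots,G_L,0)$ otherwise.

Target clients use (2) with unit rates.

In Meta-SGD, the inner learning rates are themselves trained and may have either sign. We fix the model at $(G_1,\dots,G_L,0)$ and give the head the coordinatewise rates $2\sqrt m\,\lambda$, with $\lambda\in\mathbb R^m$. After one inner step, the margin $y(x)f$ on the evaluation sample equals $\langle\lambda,\psi\rangle$, where

$$\psi=\frac{\sqrt m}{k}\,y(x)\sum_{i=1}^ky_i\,h_L(G;x_i)\odot h_L(G;x).\tag{4}$$

**Algorithm 2 (private Meta-SGD; parameters $T,D,\beta$).** Draw and publish $G\sim\mathcal Q$. Put $\bar\psi=\operatorname{clip}_D(\psi)$ and $\lambda_0=0$. For $t=0,\dots,T-1$:

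1. Client $i$ sends $Z_{i,t}=\frac1{2D}\sum\ell'(\langle\lambda_t,\bar\psi\rangle)\bar\psi+\mathcal N(0,\frac{\alpha T}{2\epsilon}I)$, summing over its episodes.
2. The server sets $\lambda_{t+1}=\lambda_t-\frac{2D\beta}{Un'}\sum_iZ_{i,t}$.

The output is the average of $\lambda_0,\dots,\lambda_{T-1}$.

### B. Privacy Analysis

In both algorithms, a record affects one summand of norm at most $1/2$. Both are therefore $(\alpha,\epsilon)$-RDP for every client. Algorithm 1 is a noisy linear method with $q_t=1$.

For a noisy linear method, let $N_l^2/m$ be the variance that an entry of $W_l$ would have if all $v_{i,t}$ were zero. Put $M_l=W_l/N_l$. If $N_l=0$, then $W_l=0$, and we let $M_l$ be an independent layer drawn from $\mathcal Q$. Thus $W_l=N_lM_l$ in all cases.

*Theorem 1:* Every noisy linear method satisfies $\mathrm{KL}(\operatorname{law}(M)\,\|\,\mathcal Q)\le2K$. Moreover, there is $G\sim\mathcal Q$, independent of the target client, with $\mathbb E|M-G|^2\le4K/m$.

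*Proof:* Appendix A. ■

*Remark 1:* The number $n$ enters only through the moment condition. With per-batch clipping at a constant rate $q$, as in [1], Theorems 1–3 hold with $K$ replaced by $\max\{1,U\epsilon/(\alpha q^2)\}$, which does not grow with $n$.

## IV. Model Size Analysis

### A. Challenges in Analyzing Wide Private Models

Theorem 1 does not by itself limit personalization. The layer scales are arbitrary, so a small relative change in the weights can have a large effect. The target client may also move the weights far from where training left them. Three lemmas address these difficulties.

*1) Sensitivity of the gradient:* The first is a stability estimate of the kind introduced in [12].

*Lemma 1:* Let $m\ge d$ and $m^{-1/2}\le\omega\le1$, and fix a unit input $x$. With probability at least $1-Cm^{-1/2}$ over $G\sim\mathcal Q$, all $\|G_l\|\le3$ and the following holds. For all $M',M''$ whose layers are within operator distance $\omega$ of those of $G$,

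$$|h_l(M')-h_l(G)|+|\delta_l(M')-\delta_l(G)|\le C\omega^{1/6},\tag{5}$$

$$\Big|f(M'';x)-f(M';x)-\sum_l\langle B_l(G;x),M''_l-M'_l\rangle\Big|\le C\omega^{1/6}\sum_l\|M''_l-M'_l\|.\tag{6}$$

*Proof:* Appendix B. ■

*2) Arbitrary adaptation:* Put $\Lambda=\prod_lN_l$, and define the *gain* of an update by

$$\Gamma(A)=\prod_l(N_l+\|A_l\|)-\Lambda .$$

When the layers have their typical norms, the gain bounds, up to a constant, how much $A$ can change a prediction. The next lemma says that the change depends almost entirely on the part of the test input in the span of the target samples.

*Lemma 2:* Consider a noisy linear method and a sample-local rule. Let $m\ge d$ and $\nu=(K/m)^{1/15}\le1/2$. There is a random function $\Phi$, independent of the test input $x$, such that with probability at least $1-C\nu$, all $\|M_l\|\le4$ and

$$|f(w+A;x)-f(w;x)-\Phi(Px)|\le C\nu\,\Gamma(A).\tag{7}$$

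The probability bound holds conditionally on the target task.

*Proof:* Appendix C. ■

*3) Large inner steps:* A huge step might cancel $\Phi$ and magnify the error term in (7). The third lemma will exclude this for MAML.

*Lemma 3:* Fix $d$, a unit input $x$, and numbers $s_l,t_l\ge0$. Suppose that $s_l+t_l>0$ for all $l$ and $t_l>0$ for some $l$. For $G\sim\mathcal Q$, the output at $x$ of the model $(s_lG_l+t_lB_l(G;x))_l$ converges in probability to a positive constant as $m\to\infty$. Replacing every $t_l$ by $-t_l$ negates the limit. Also, $|B_l(G;x)|^2\to2^{-L}$ and $f(G;x)\to0$ in probability.

*Proof:* Appendix D. ■

### B. General Inner Updates

*Theorem 2:* Consider a noisy linear method, a sample-local rule and a symmetric task distribution. If $m\ge d$ and $\nu=(K/m)^{1/15}\le1/2$, then

$$\mathcal L\ge\Big(1-\frac{k+3}{d}\Big)\log2-C\nu\Big(\bar\Gamma+\log\frac1\nu\Big),$$

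where $\bar\Gamma=\mathbb E\big[\Gamma(A)\mathbf 1\{\max_l\|M_l\|\le4\}\big]$.

*Proof:* Appendix E. ■

*Remark 2:* For the MAML step, define

$$R_l=\eta_l\prod_{j\ne l}N_j,\qquad\Gamma_0=\prod_l(N_l+R_l)-\Lambda .\tag{8}$$

Since $|\ell'|\le1$, we have $\|A_l\|\le4^LR_l$ when all $\|M_j\|\le4$. Hence $\bar\Gamma\le C\Gamma_0$. If all $R_l\le N_l$, induction gives the same bound for any fixed number of steps, with $C$ depending on that number. Theorem 2 thus covers lazy and feature-learning adaptation alike, provided $\Gamma_0$ stays bounded.

### C. One-Step MAML

For the update (2), no condition on the gain is needed.

*Theorem 3:* For every $L$, $k<d$ and $\gamma>0$ there is $C_0=C_0(L,d,k,\gamma)$ with the following property. If $m\ge C_0K$, then every noisy linear method, every symmetric task distribution and all rates $\eta_l\ge0$ in (2) give

$$\mathcal L\ge\Big(1-\frac{k+3}{d}-\gamma\Big)\log2 .$$

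*Proof:* Appendix F. ■

To show sharpness, we use *subspace tasks*: $y(x)=\operatorname{sign}\langle b,x\rangle$, where $b$ is uniform on the unit sphere of a fixed unknown $r$-dimensional subspace. This distribution is symmetric.

*Theorem 4:* Fix $L,r\ge1$ and $\gamma\in(0,1/4)$. There is $k_0$ such that, for all $k\ge k_0$ and $d\ge k_0k$, there is $C_0=C_0(L,r,\gamma,k,d)$ with the following property. For subspace tasks with $U\ge C_0$ and $n\ge k+1$:

1. If $m\le\gamma^2r$, every training method followed by (2) has $\mathcal L\ge(1-2\gamma)\log2$.
2. If $C_0\le m\le K/C_0$, Algorithm 1 has $\mathcal L\le\gamma$, with parameters that do not depend on the subspace. Without its noise, it has $\mathcal L\le\gamma$ for every $m\ge C_0$.
3. If $m\ge C_0K$, every noisy linear method followed by (2) has $\mathcal L\ge(1-2\gamma)\log2$.

*Proof:* Appendix G. ■

*Remark 3:* For $K\ge2C_0^2$, the best tuned loss therefore falls from nearly $\log 2$ (or at least $\frac12\log2$ if $r$ is small, by taking $m=1$) and later returns to nearly $\log2$ as the width grows. The return occurs at $m=\Theta(Un^2\epsilon/\alpha)$ and is caused by the privacy noise. The value for $m=1$ refers to the loss on inputs that do not activate the single adapted neuron, which form half of the sphere.

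### D. Meta-SGD

For rates $\lambda^\star$ that may depend on $G$ and the task distribution, write $\mathcal L(\lambda^\star)=\mathbb E\,\ell(\langle\lambda^\star,\psi\rangle)$.

*Theorem 5:* Let $n\ge k+1$ and $S=\min\{U,K/k^2\}\ge1$. Run Algorithm 2 with $T=\lceil\sqrt S\rceil$, $D=S^{1/6}$ and $\beta=S^{1/12}/T$.

1. For every width, every task distribution and every such $\lambda^\star$,
$$\mathcal L\le\mathcal L(\lambda^\star)+C\big(1+\mathbb E|\lambda^\star|^2\big)S^{-1/12}.$$
2. The constants of Theorem 4 can be chosen so that, on subspace tasks with $U,K\ge C_0$, we have $\mathcal L\le\gamma$ for every $m\ge C_0$.

*Proof:* Appendix H. ■

*Remark 4:* Fix $U,K\ge C_0$ and let the width grow. One-step MAML approaches guessing under every tuning, while Algorithm 2 keeps a small loss with one fixed tuning. The rates $\lambda^\star$ used in the proof have asymptotically zero mean over the neurons. They cancel the task-independent kernel that dominates a MAML step.

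## V. Related Works

### A. Federated Meta-Learning

MAML [2] and Meta-SGD [9] were brought to federated learning in [3], and [4] analyzes the convergence of federated MAML. Private algorithms for shared linear representations appear in [13], [14], and [15] separates several models of private multitask learning and meta-learning. These works do not identify a critical network width.

Without privacy, [16] separates convex from non-convex meta-learning on tasks with a shared direction. The work in [17] recovers a shared subspace with one multitask gradient step from a zero head. Algorithm 1 follows that idea, with the MAML gradient, clipping and noise.

### B. Model Size Under Differential Privacy

The question studied here comes from [1]. The cost of private feature learning was examined empirically in [18], and the effect of model size on private classification in [19]. The work in [20] bounds privacy loss and utility in terms of width, depth and initialization. More recently, [21] analyzes two-layer convolutional networks trained privately, and [22] derives width scaling rules for private hyperparameters in a noise-dominant regime. We know of no published lower bound on private personalization that holds over all tunings.

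The size-independent guarantees of [6], [7] concern models that are linear in the trained parameters. The first part of Theorem 5 is of that kind. What is new there is that inner learning rates of bounded norm can encode the shared subspace at every large width.

The counting of activation changes in Lemma 1 comes from [12]. Lemma 3 uses Gaussian conditioning as in [23] and in the infinite-width calculations of [24].

## VI. Conclusion

For ReLU networks on spherical inputs, noisy linear training followed by one MAML step has a critical width of order $Un^2\epsilon/\alpha$ on subspace tasks. Beyond it, few-shot personalization fails on every symmetric task distribution. Learning signed inner rates removes the critical width on subspace tasks.

The results have limits. The constant in Theorem 3 is not explicit, and the dependence on $d$ is not determined. That theorem concerns test loss rather than accuracy, because its proof uses the unboundedness of the loss to rule out huge steps. The lower bounds do not cover nonlinear optimizers such as Adam, public pretraining, biases or normalization layers. Whether several MAML steps of unbounded gain can overcome the critical width remains open.

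## Appendix A: Proof of Theorem 1

Let $\rho$ be the density of $(1-q)\mathcal N(0,\sigma^2)+q\mathcal N(1,\sigma^2)$ relative to $\mathcal N(0,\sigma^2)$. By Jensen's inequality, the mixture has $\mathbb Ee^{az}\ge e^{aq+a^2\sigma^2/2}$. By Hölder's inequality, this expectation is at most $\|\rho\|_\alpha\exp\big(\frac{\alpha a^2\sigma^2}{2(\alpha-1)}\big)$. Taking $a=(\alpha-1)q/\sigma^2$ gives

$$D_\alpha=\frac{\alpha}{\alpha-1}\log\|\rho\|_\alpha\ge\frac{\alpha q^2}{2\sigma^2}.$$

Hence (3) implies $\sum_{i,t}\mathbb E|v_{i,t}|^2/\sigma_t^2\le4K$.

Compare the initialization and releases with those obtained when all $v_{i,t}=0$. By the chain rule and convexity, their KL divergence is at most $\sum\mathbb E|v_{i,t}|^2/(2\sigma_t^2)\le2K$. In the second experiment $M$ has law $\mathcal Q$, so data processing gives the first claim.

Let $G$ be the normalized output formed from the same initialization and noise, with the terms $v_{i,t}$ deleted. Since $\sum_{i,t}c_{i,t,l}^2\sigma_t^2\le N_l^2/m$, Cauchy–Schwarz gives $|M_l-G_l|^2\le m^{-1}\sum_{i,t}|v_{i,t,l}|^2/\sigma_t^2$. Sum over $l$ and take expectations. □

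## Appendix B: Proof of Lemma 1

Write $\hat v=v/|v|$, using a fixed unit vector if $v=0$. Reveal $G_l\hat h_{l-1}$ for increasing $l$. Then, for decreasing $l$, reveal the product of $\hat\delta_l^\top$ with the unrevealed part of $G_l$. This represents $G$ through independent vectors $\xi_l,\zeta_l$ and matrices $\tilde G_l$, all with i.i.d. $\mathcal N(0,1/m)$ entries. We have $G_1x=\xi_1$, $G_{L+1}=\zeta_L^\top$ and, for $2\le l\le L$,

$$G_l=\xi_l\hat h_{l-1}^\top+\big[\hat\delta_l\zeta_{l-1}^\top+(I-\hat\delta_l\hat\delta_l^\top)\tilde G_l\big](I-\hat h_{l-1}\hat h_{l-1}^\top).\tag{9}$$

In particular, $z_l=|h_{l-1}|\xi_l$, $g_L=\zeta_L$, and

$$g_{l-1}=|\delta_l|\zeta_{l-1}+\big(\langle\xi_l,\delta_l\rangle-|\delta_l|\langle\hat h_{l-1},\zeta_{l-1}\rangle\big)\hat h_{l-1}.\tag{10}$$

All $h_l$ and $\delta_l$ are thus functions of the $\xi$'s and $\zeta$'s.

Put $\tau=\omega^{2/3}$. By the Gaussian operator norm bound and Chebyshev's inequality, the following hold for all $l$ with probability at least $1-Cm^{-1/2}$:

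- $\|G_l\|\le3$ and $|\phi(\xi_l)|\ge1/2$;
- $m\|\xi_l\|_4^4\le4$ and $m\|\zeta_l\|_4^4\le4$;
- at most $2\tau m$ coordinates of $\xi_l$ have magnitude at most $\tau/\sqrt m$.

On this event, $|h_l|\ge2^{-l}$, and (10) gives $\|g_l\|_4\le Cm^{-1/4}$.

The preactivations $z'_l,z''_l$ of $M',M''$ are within $C\omega$ of $z_l$, and so the activations are within $C\omega$ of $h_l$. Let $I_l$ be the set of coordinates where $z_l,z'_l,z''_l$ do not share one strict sign. At such a coordinate, either $|\xi_{l,j}|\le\tau/\sqrt m$ or a preactivation has moved by at least $2^{-L}\tau/\sqrt m$. Therefore

$$|I_l|\le2\tau m+C\omega^2m/\tau^2\le C\omega^{2/3}m .$$

Let $\tilde J_l$ be any diagonal matrix with entries in $[0,1]$ that equals $J_l$ outside $I_l$. Then $|(\tilde J_l-J_l)g_l|\le|I_l|^{1/4}\|g_l\|_4\le C\omega^{1/6}$. Define $\tilde\delta_{L+1}=1$ and $\tilde\delta_l=\tilde J_lM_{l+1}'^\top\tilde\delta_{l+1}$. Backward induction gives $|\tilde\delta_l-\delta_l|\le C\omega^{1/6}$.

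Taking $\tilde J_l$ to be the activation pattern of $M'$ proves (5). For (6), choose $\tilde J_l$ so that $h''_l-h'_l=\tilde J_l(z''_l-z'_l)$. Telescoping gives

$$f(M'';x)-f(M';x)=\sum_l\tilde\delta_l^\top(M''_l-M'_l)h''_{l-1}.$$

Replacing $\tilde\delta_l$ by $\delta_l$ and $h''_{l-1}$ by $h_{l-1}$ proves (6). □

## Appendix C: Proof of Lemma 2

*Step 1: concentration.* Let $A'$ be any sample-local update, and put $x_\perp=x-Px$. The first preactivation of $w+A'$ is

$$(W_1+A'_1)Px+N_1m^{-1/2}|x_\perp|\,V,\qquad V=\sqrt m\,M_1\hat x_\perp .$$

Let $\Phi_{A'}(Px)$ be the expected output when $V$ is replaced by a fresh standard Gaussian vector. It depends on $x$ only through $Px$, because $|x_\perp|^2=1-|Px|^2$. As a function of $V$, the output has Lipschitz constant at most

$$\kappa=N_1m^{-1/2}\prod_{l\ge2}\|W_l+A'_l\| .$$

Condition on the target task, its inputs, $x$ and the rule's randomness. If $M$ had law $\mathcal Q$, then $V$ would be standard Gaussian and independent of $M_1P,M_2,\dots,M_{L+1}$, and hence of $A'$. By Gaussian concentration, the event $E=\{|f(w+A';x)-\Phi_{A'}(Px)|>t\kappa\}$ would have probability $\mathcal Q(E)\le2e^{-t^2/2}$.

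Take $t=\nu^7\sqrt m$, so that $t^2=K/\nu\ge2$. By Theorem 1 and data processing,

$$\Pr(E)\le\frac{2K+\log2}{\log(1/\mathcal Q(E))}\le\frac{3K}{t^2/8}=24\nu .$$

Outside $E$, and when all $\|M_l\|\le4$, we obtain

$$|f(w+A';x)-\Phi_{A'}(Px)|\le C\nu^7\big(\Lambda+\Gamma(A')\big).\tag{11}$$

*Step 2: rescaling.* Put $\omega=\nu^6\ge m^{-1/2}$. With probability at least $1-C\nu$, we have $|M-G|\le\omega$ and Lemma 1 holds at $x$ with radius $2\omega$. In particular, all $\|M_l\|\le4$.

Write $\Gamma=\Gamma(A)$. If $\Gamma=0$, then $f(w+A;\cdot)=f(w;\cdot)$ and we take $\Phi=0$. Otherwise, put

$$a=\max\{1,\omega\Lambda/\Gamma\},\qquad\Phi=(\Phi_{aA}-\Phi_0)/a .$$

The update $aA$ is sample-local, so (11) applies to both $aA$ and $0$.

If $\Gamma\ge\omega\Lambda$, then $a=1$, and the error in (7) is at most $C\nu^7(2\Lambda+\Gamma)\le C\nu\Gamma$.

If $\Gamma<\omega\Lambda$, then $\sum_l\|A_l\|/N_l\le\Gamma/\Lambda$, so $\sum_l\|aA_l\|/N_l\le\omega$. Apply (6) to the normalized versions of $A$ and $aA$, and use homogeneity of $f$ in each layer. This gives

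$$f(w+A;x)-f(w;x)=\frac{f(w+aA;x)-f(w;x)}a+O(\nu\Gamma).$$

Since $\Lambda+\Gamma(aA)\le e\Lambda$, (11) shows that the fraction is within $C\nu^7\Lambda/a=C\nu\Gamma$ of $\Phi(Px)$. □

## Appendix D: Proof of Lemma 3

Write $v\approx v'$ if $|v-v'|\to0$ in probability. By (10) and the law of large numbers, $|h_l|^2\to2^{-l}$, $|\delta_l|^2\to2^{-(L+1-l)}$, and $\hat\delta_l\approx\sqrt2J_l\zeta_l$ for $l\le L$. This proves the claims about $|B_l|^2$ and $f(G;x)=\langle\zeta_L,h_L\rangle$.

Use primes for the forward pass of the modified model. We show by induction that

$$z'_l\approx a_l\xi_l+b_lJ_l\zeta_l+c_l\chi_l,\tag{12}$$

where $\chi_l$ is an independent copy of $\xi_l$ and $a_l,b_l,c_l\ge0$ are constants. We also show that $a_l+b_l>0$, and that $b_l>0$ whenever $t_j>0$ for some $j\le l$. For $l=1$ this follows from $z'_1=s_1\xi_1+t_1\delta_1$.

Assume (12) for $l$. Let $X,Y,Z$ be independent standard normal variables, and put $Z'=a_lX+b_l\mathbf 1\{X>0\}Y+c_lZ$. The law of large numbers and Gaussian integration by parts give

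$$\langle\hat h_l,h'_l\rangle\to p_l:=\sqrt2\,\mathbb E[\phi(X)\phi(Z')]>0,$$

$$\langle\zeta_l,h'_l\rangle\to p'_l:=b_l\Pr(X>0,Z'>0).$$

Here $p'_l>0$ if $b_l>0$. The norm of $v=(I-\hat h_l\hat h_l^\top)h'_l$ also converges.

For $l<L$, the matrix $\tilde G_{l+1}$ is independent of $v$ and of all the $\xi$'s and $\zeta$'s. Hence $\chi_{l+1}=\tilde G_{l+1}\hat v$ is a fresh Gaussian vector, and (9) gives

$$z'_{l+1}\approx s_{l+1}\big(p_l\xi_{l+1}+p'_l\hat\delta_{l+1}+|v|\chi_{l+1}\big)+t_{l+1}|h_l|\,p_l\,\delta_{l+1}.$$

This is (12) for $l+1$. We have $a_{l+1}>0$ if $s_{l+1}>0$, and $b_{l+1}>0$ if $t_{l+1}>0$ or $s_{l+1}b_l>0$. Since $s_{l+1}+t_{l+1}>0$, both sign assertions follow.

The output converges to $s_{L+1}p'_L+t_{L+1}2^{-L/2}p_L$, which is positive by the same reasoning.

Finally, negating $G_{L+1}$ preserves $\mathcal Q$, negates $B_1,\dots,B_L$ and fixes $B_{L+1}$. The output with coefficients $-t_l$ therefore has the law of the negated output with coefficients $t_l$. □

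## Appendix E: Proof of Theorem 2

Couple the tasks $y$ and $-y$ using the same model and inputs. Denote their adapted outputs, gains and functions from Lemma 2 by $f^\pm,\Gamma^\pm,\Phi^\pm$. Put $\Phi=(\Phi^+-\Phi^-)/2$. On an event of probability at least $1-C\nu$, convexity and the Lipschitz property of $\ell$ give

$$\frac{\ell(yf^+)+\ell(-yf^-)}2\ge\ell\Big(y\,\frac{f^+-f^-}2\Big)\ge\ell\big(y\Phi(Px)\big)-C\nu(\Gamma^++\Gamma^-).$$

Let $\bar\Phi$ be $\Phi$ truncated to $[-\log(1/\nu),\log(1/\nu)]$. Then $\ell(y\Phi)\ge\ell(y\bar\Phi)-\nu$ and $\ell(y\bar\Phi)\le1+\log(1/\nu)$. Since the loss is nonnegative outside the event,

$$\mathcal L\ge\mathbb E\,\ell\big(y(x)\bar\Phi(Px)\big)-C\nu\big(\bar\Gamma+\log(1/\nu)\big).$$

For a sign with mean $\mu$, any constant prediction has expected loss at least the binary entropy, which is at least $(1-\mu^2)\log2$. Consequently,

$$\mathbb E\,\ell\big(y(x)\bar\Phi(Px)\big)\ge\Big(1-\mathbb E\big[\mathbb E_x[y(x)\mid Px]^2\big]\Big)\log2 .\tag{13}$$

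Fix $y$, and let $x,x'$ be conditionally independent inputs with $Px=Px'$. The expectation on the right of (13) equals $\mathbb E[y(x)y(x')]$. Since $P$ is uniformly random, the pair has a rotation-invariant law. By the Funk–Hecke formula, this quadratic form is diagonal in spherical harmonics. Its eigenvalues are $\mathbb EP_j(\langle x,x'\rangle)$, where $P_j$ is the Gegenbauer polynomial with $P_j(1)=1$.

The task has no degree-zero component. For $j=1$, the eigenvalue is $k/d$. For $j\ge2$, use Laplace's formula $P_j(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,v)^j$, where $v$ is a coordinate of a uniform point on the sphere of $\mathbb R^{d-1}$. It gives $|P_j(t)|\le t^2+1/(d-1)$. Moreover,

$$\mathbb E\langle x,x'\rangle^2=\mathbb E|Px|^4+\frac{\mathbb E|x-Px|^4}{d-k}\le\frac{k+1}d .$$

All relevant eigenvalues are thus at most $(k+3)/d$. □

## Appendix F: Proof of Theorem 3

Suppose that the claim fails along a sequence of instances with $m/K\to\infty$. We pass to subsequences freely.

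If $N_l=0$ for some $l\le L$, all gradients vanish and $\mathcal L=\log2$. If $\Gamma_0$ in (8) stays bounded, Theorem 2 and Remark 2 give a contradiction. We may therefore assume that $N_1,\dots,N_L>0$ and $\Gamma_0\to\infty$. We show that $\mathcal L\to\infty$.

For a small constant $\vartheta\in(0,1/10)$, let $E$ be the event that $|x_i-x|\le\vartheta$ and $y(x_i)=-y(x)$ for all $i$. The mean of $y$ on a spherical cap of radius $\vartheta/2$ is continuous in the center and averages to zero. Some such cap is therefore exactly balanced. Placing all $k+1$ inputs in that cap shows that $\Pr(E)\ge c(\vartheta,d,k)>0$, uniformly over tasks.

On $E$, let $w^+$ be the model adapted to whichever of $\pm y$ labels the samples $+1$. Let $w^-$ be the other adapted model, and put $f^\pm=f(w^\pm;x)$. The two test losses sum to

$$\ell(-f^+)+\ell(f^-)\ge f^+-f^-.$$

It suffices to show that $f^+-f^-\ge c'\Gamma_0$ on $E$, outside an event of vanishing probability, for some constant $c'>0$.

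With probability tending to one, $|M-G|\le\vartheta$ and Lemma 1 holds at $x$ with radius $10\vartheta$. Replacing $x$ by $x_i$ has the same effect on the hidden layers as replacing $M_1$ by $M_1+M_1(x_i-x)x^\top$. Thus (5) gives $B_l(M;x_i)=B_l+O(\vartheta^{1/6})$, where $B_l=B_l(G;x)$. Put $t=k^{-1}\sum_i(1+e^{f(w;x_i)})^{-1}\in[0,1]$. Then

$$W_l^+=N_lM_l+R_l\big(tB_l+O(\vartheta^{1/6})\big),\qquad W_l^-=N_lM_l+R_l\big((t-1)B_l+O(\vartheta^{1/6})\big).$$

*Case 1: $\Gamma_0/\Lambda\to0$.* The ratios $R_l/N_l$ tend to zero, and $\Lambda\sum_lR_l/N_l\sim\Gamma_0$. Apply (6) between the normalized versions of $w^+$ and $w^-$. By Lemma 3,

$$f^+-f^-\ge\Lambda\sum_l\frac{R_l}{N_l}\big(2^{-L}-C\vartheta^{1/6}-o(1)\big).$$

This suffices when $\vartheta$ is small.

*Case 2: $\Gamma_0\ge c\Lambda$ for a constant $c>0$.* We may assume that $R_l/(N_l+R_l)\to\theta_l$, where not all $\theta_l$ vanish. For $s\in[-1,1]$, define

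$$\Psi_m(s)=f\big(((1-\theta_l)G_l+s\theta_lB_l)_l;\,x\big).$$

By Lemma 3, $\Psi_m(s)$ converges in probability to an odd function $\Psi(s)$ that is positive for $s>0$. The functions $\Psi_m$ are $C$-Lipschitz when all $\|G_l\|\le3$. Hence the convergence is uniform, $\Psi$ is continuous, and

$$c_1:=\min_{0\le s\le1}\big(\Psi(s)-\Psi(s-1)\big)>0 .$$

The network is homogeneous in each layer and Lipschitz on bounded sets of weights. Therefore

$$f^+-f^-\ge\prod_l(N_l+R_l)\,\big(c_1-C\vartheta^{1/6}-o(1)\big).$$

The product is at least $\Gamma_0$, and $c_1$ does not depend on $\vartheta$. A small $\vartheta$ gives the required bound. □

## Appendix G: Proof of Theorem 4

Let $\Pi$ project onto the shared subspace. Take $k_0\ge\max\{4/\gamma^2,2r\}$. Then $(k+3)/d\le\gamma^2$, and part 3 follows from Theorem 3.

*Part 1.* Let $Q$ project onto the span of the rows of $W_1$ and the target inputs. The adapted model depends on $x$ only through $Qx$. The target direction $b$ is independent of $W_1$, and the inputs are independent of both. Hence

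$$\mathbb E|Qb|^2\le\frac mr+\frac k{d-m}\le2\gamma^2 .$$

Given $Qx$, the sign of $\langle b-Qb,x\rangle$ has mean zero. It differs from $y(x)$ with probability $\pi^{-1}\arcsin|Qb|\le|Qb|/2$. So $\mathbb E_x|\mathbb E_x[y\mid Qx]|\le|Qb|$, a bound that is trivial if $Qb=b$. The entropy argument of (13) gives $\mathcal L\ge(1-\sqrt2\gamma)\log2$.

*Part 2.* We first record two facts that are also used in Appendix H. By the law of large numbers, applied layer by layer, and the arc-cosine formula [25],

$$\langle h_l(G;u),h_l(G;u')\rangle\to\kappa_l(u,u')=2^{-l}|u||u'|\,\varrho^{\circ l}(\langle\hat u,\hat u'\rangle)\tag{14}$$

as $m\to\infty$. Here $\varrho(t)=\big(\sqrt{1-t^2}+(\pi-\arccos t)t\big)/\pi$ is strictly increasing and 1-Lipschitz. All moments are bounded uniformly in $m$, so convergence holds in every $L^p$, $p<\infty$.

To compare different dimensions, generate each input by normalizing a standard Gaussian vector, and keep its $r$ coordinates in the shared subspace fixed as $d$ grows. Then $\sqrt d\,\Pi x$ converges in every $L^p$ to a vector $u\sim\mathcal N(0,I_r)$, and $y(x)=\operatorname{sign}\langle b,u\rangle$.

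*Lemma 4:* Suppose that kernels $\kappa^{(d)}(x',x)$ converge in $L^2$ to $\kappa^\infty(u',u)$, and that almost surely

$$\operatorname{sign}\langle b,u\rangle\;\mathbb E_{u'}\big[\operatorname{sign}\langle b,u'\rangle\,\kappa^\infty(u',u)\big]>0 .\tag{15}$$

Then there are $R$ and $k_0$ such that, for all $k,d\ge k_0$, the predictor $\frac Rk\sum_iy_i\kappa^{(d)}(x_i,x)$ has test loss at most $\gamma/2$.

*Proof:* By dominated convergence, choose $R$ so that the expected loss of $R$ times the margin in (15) is at most $\gamma/4$. The actual margin differs from this one in $L^2$ by at most $R\|\kappa^{(d)}-\kappa^\infty\|_2+R\|\kappa^\infty\|_2/\sqrt k$. Now use that $\ell$ is 1-Lipschitz. ■

Apply the lemma to $\kappa^{(d)}(x',x)=d\,\kappa_L(\Pi x',\Pi x)$, whose limit is $\kappa_L(u',u)$. To check (15), pair $u'$ with its reflection in $b^\perp$. The member on the same side as $u$ has the larger inner product with $u$, and $\varrho$ is strictly increasing.

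Fix the resulting $R$, and then fix $k$ and $d$. For the rest of this appendix, constants may depend on these values and on $L,r$. The ideal model

$$w^\circ=(\sqrt{2Rd}\,G_1\Pi,\ G_2,\dots,G_L,\ 0)$$

adapts under (2), with unit rates, to the predictor

$$f^\circ(x)=\frac{Rd}k\sum_iy_i\langle h_L(G;\Pi x_i),h_L(G;\Pi x)\rangle .$$

By (14), its test loss is at most $3\gamma/4$ for all large $m$. We show that Algorithm 1 approximates $w^\circ$.

Put $\bar a=\frac1{2k}\sum_iy_i\phi(G_1x_i)$. The inner step maps $(sG_1,0)$ to $(sG_1,s\bar a)$. Almost surely no preactivation vanishes, so the chain rule applies. For $s\le1$ it gives $H=H^\circ+O(s^2|G_1|^3)$, where the first-layer and head parts of $H^\circ$ are

$$H^\circ_W=\frac y2\Big[(\bar a\odot\phi'(G_1x))x^\top+\frac1{2k}\sum_iy_i\big(\phi(G_1x)\odot\phi'(G_1x_i)\big)x_i^\top\Big],$$

$$H^\circ_a=\frac y2\Big[\phi(G_1x)+\frac1{2k}\sum_iy_i\langle x,x_i\rangle\,\bar a\odot\phi'(G_1x)\odot\phi'(G_1x_i)\Big].$$

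The head part changes sign under $b\mapsto-b$, so it has mean zero. Put $\mu=\mathbb E|\langle b,x\rangle|$. Pairing $x$ with $-x$ shows that, for every $g\ne0$,

$$\mathbb E_x[y\phi(\langle g,x\rangle)]=\frac\mu2\langle b,g\rangle,\qquad\mathbb E_x[y\phi'(\langle g,x\rangle)x]=\frac\mu2b .$$

Since $\mathbb Ebb^\top=\Pi/r$, we obtain $\mathbb E[H^\circ\mid G]=\big(\frac{\mu^2}{8r}G_1\Pi,\,0\big)$.

Choose $\beta=8r\sqrt{2Rd}/\mu^2$, and put $e=(W,a)-(\sqrt{2Rd}\,G_1\Pi,0)$. We bound $e$ using four facts:

- All moments of $|G_1|$ are bounded uniformly in $m$, and $|H|\le C(1+|G_1|)^3$.
- Clipping changes $H$ by at most $|H|^2/D$.
- The $U$ clients are independent given $G$.
- The noise in $(W,a)$ has $m(d+1)$ coordinates, each of variance at most $CD^2/K$.

Together they give

$$(\mathbb E|e|^4)^{1/4}\le C\big(s+D^{-1}+U^{-1/2}+D\sqrt{m/K}\big).\tag{16}$$

It remains to pass this error through the inner step. When $L=1$, the unadapted output is at most $C|e|(1+|G_1|+|e|)$ in magnitude. The first-layer update is at most $|e|$. The head update is within $C|e|(1+|G_1|+|e|)^2$ of the ideal one, because $\ell'$ is bounded and Lipschitz. When $L>1$, the head is zero and only the head moves. In both cases,

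$$|f(w+A;x)-f^\circ(x)|\le C|e|\,(1+|G_1|+|e|)^3\prod_{l=2}^L(1+\|G_l\|)^2 .$$

The last product is independent of $(e,G_1)$ and has bounded mean. Choose $s$ small, then $D$ large, and then $C_0$ large. Hölder's inequality and (16) make the expected difference at most $\gamma/4$. Without noise, the last term of (16) is absent, and no upper bound on $m$ is needed. □

## Appendix H: Proof of Theorem 5

*Part 1.* We have $h_L(G;x)=|h_{L-1}|\phi(\xi_L)$ and $|h\odot h'|\le\|h\|_4\|h'\|_4$. By (4), every moment of $|\psi|$ is therefore bounded uniformly in $m,d,k$. It follows that $(\mathbb E|\psi-\bar\psi|^2)^{1/2}\le C/D^2$.

Let $\hat F(\lambda)$ be the average of $\ell(\langle\lambda,\bar\psi\rangle)$ over all source episodes. Let $\bar F(\lambda)$ be its population version given $G$. Put $\tau=\beta T$, and write $\lambda_t=\tilde\lambda_t-\Xi_t$, where $\Xi_t$ is the accumulated noise. Then

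$$\tilde\lambda_{t+1}=\tilde\lambda_t-\beta\nabla\hat F(\lambda_t),\qquad|\tilde\lambda_t|\le\tau D .$$

The vector $\Xi_t$ is isotropic Gaussian and independent of $G$ and the data. Its coordinate variance is at most $Ck^2\tau^2D^2/K\le C\tau^2D^2/S$. Hence the mean of $|\langle\Xi_t,\cdot\rangle|$, evaluated at a source vector $\bar\psi$ or a test vector $\psi$, is at most $C\tau D^2/\sqrt S$.

By convexity,

$$\hat F(\lambda_t)-\hat F(\lambda^\star-\Xi_t)\le\langle\nabla\hat F(\lambda_t),\tilde\lambda_t-\lambda^\star\rangle .$$

Expand $|\tilde\lambda_{t+1}-\lambda^\star|^2$ and sum over $t$. Then remove $\Xi_t$ from both losses using the Lipschitz property of $\ell$. This gives

$$\frac1T\sum_t\mathbb E\hat F(\tilde\lambda_t)\le\mathbb E\bar F(\lambda^\star)+\frac{\mathbb E|\lambda^\star|^2}{2\tau}+\frac{\tau D^2}{2T}+\frac{C\tau D^2}{\sqrt S}.$$

For each episode index, the $U$ clients supply i.i.d. vectors given $G$. Symmetrization and contraction, followed by averaging over the index, give

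$$\mathbb E\sup_{|\lambda|\le\tau D}\big(\bar F(\lambda)-\hat F(\lambda)\big)\le\frac{C\tau D^2}{\sqrt U}.$$

Restoring $\Xi_t$ and the unclipped $\psi$ in the test loss costs at most $C\tau D^2/\sqrt S+C\tau/D$. Also, $\mathbb E\bar F(\lambda^\star)\le\mathcal L(\lambda^\star)+C(\mathbb E|\lambda^\star|^2)^{1/2}/D^2$. Convexity handles the averaging of iterates. With the stated parameters, every error term is at most $C(1+\mathbb E|\lambda^\star|^2)S^{-1/12}$.

*Part 2.* For unit inputs with inner product $t$, write $\kappa(t)=\kappa_{L-1}(x,x')$, with $\kappa(t)=t$ if $L=1$. Put

$$c_d=d\,\mathbb E\big[\langle x,x'\rangle\,\kappa(\langle x,x'\rangle)\big].$$

The function $\kappa$ is strictly increasing, Lipschitz and differentiable at zero, with $\kappa'(0)>0$. Hence $c_d>0$ and $c_d\to\kappa'(0)$ as $d\to\infty$.

For neuron $j$ of the last hidden layer, define

$$Y_j(x)=\sqrt m\,z_{L,j}(G;x),\qquad V_j=d\,\mathbb E_x[xY_j(x)],\qquad\lambda_j^\star=\frac{Rd}{\sqrt m}\Big(\frac{|\Pi V_j|^2}{c_d}-r\Big).$$

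For fixed $R$ and $d$, the quantity $\mathbb E|\lambda^\star|^2$ is bounded uniformly in $m$.

Given the lower layers, the pairs $(V_j,Y_j)$ are i.i.d. and jointly Gaussian. By (14) and rotation invariance, their covariances converge in every $L^p$ to

$$\operatorname{Cov}(Y(x),Y(x'))=\kappa(\langle x,x'\rangle),\qquad\operatorname{Cov}(V,Y(x))=c_dx,\qquad\operatorname{Cov}(V)=c_dI .$$

The predictor defined by $\lambda^\star$ therefore converges in $L^1$, as $m\to\infty$, to $\frac Rk\sum_iy_i\kappa^{(d)}(x_i,x)$, where

$$\kappa^{(d)}(x',x)=d\,\mathbb E\Big[\Big(\frac{|\Pi V|^2}{c_d}-r\Big)\phi(Y(x'))\,\phi(Y(x))\Big].$$

Put $t=\langle x,x'\rangle$. Integrating by parts twice in each of the $r$ coordinates of $\Pi V$ gives

$$\kappa^{(d)}(x',x)=c_d\,d\,\big[2a_1(t)\langle\Pi x,\Pi x'\rangle+a_0(t)\big(|\Pi x|^2+|\Pi x'|^2\big)\big].$$

Here $a_1(t)=\Pr(Y(x)>0,Y(x')>0)$ and $a_0(t)=\frac1{2\pi}\sqrt{1-\kappa(t)^2/\kappa(1)^2}$. Both functions are bounded, continuous and independent of $d$, and $a_1(0)\ge1/4$.

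As $d\to\infty$, we have $t\to0$ in probability. So $\kappa^{(d)}$ converges in $L^2$ to

$$\kappa^\infty(u',u)=\kappa'(0)\big[2a_1(0)\langle u,u'\rangle+a_0(0)(|u|^2+|u'|^2)\big].$$

The second term is even in $u'$ and does not contribute to (15). The margin in (15) equals $2\sqrt{2/\pi}\,\kappa'(0)a_1(0)|\langle b,u\rangle|$, which is positive almost surely.

Choose $R$ and enlarge $k_0$ according to Lemma 4. For fixed $k$ and $d$, we then have $\mathcal L(\lambda^\star)\le3\gamma/4$ at every large width. By part 1, the remaining error is at most $\gamma/4$ once $U$ and $K$ exceed a constant that does not depend on $m$. □
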